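# Consistent Model Selection by Wald Statistics up to the Existence Boundary in Gaussian Logistic Regression: The Exponent 1/4 Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knock-one-out (KOO) Wald method keeps a variable when its Wald statistic in the full model exceeds $n^{1/4}$ in absolute value. Sakurai, Fujikoshi and Yamada obtained its consistency for $k=O(n^a)$ variables, $a<1/2$. We study logistic regression with an intercept, Gaussian covariates of arbitrary covariance, and fixed positive signal strength. We show that the method then needs no condition on $k$. Under a lower bound on the non-zero slopes, the probability that the maximum likelihood estimator (MLE) exists and a wrong model is selected tends to zero for every sequence $k<n$. The exponent $1/4$ cannot be lowered: a threshold excludes the null variables in all dimensions if and only if it is of larger order than $(n/\log n)^{1/4}(\log\log n)^{1/2}$. The worst case is the window of width $\sqrt n$ around the phase transition for existence of the MLE. We find the limit laws of the norm of the MLE and of the null Wald statistics in this window. The proofs rest on an exact finite-sample formula that links the MLE to Gordon's auxiliary problem.

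*AMS 2020 Subject Classification:* primary 62J12; secondary 62E20, 60D05

*Key Words and Phrases:* Consistency, Critical window, KOO method, Logistic regression, Selection probability, Wald statistic

## 1. Introduction

This paper concerns variable selection in logistic regression when the number $k$ of variables may be as large as maximum likelihood allows. KOO methods avoid an exhaustive search by judging each variable once against the full model. They go back to Nishii et al. (1988). Bai et al. (2023) proved their consistency in multivariate linear regression with $k$ proportional to the sample size $n$.

For nonlinear models, Sakurai, Fujikoshi and Yamada proposed to compare every Wald statistic with the single threshold $n^{1/4}$. Their theorem requires $k=O(n^a)$ with $a<1/2$, together with assumptions on the MLE. They raised the question of relaxing these conditions, and they found logistic regression to be the hardest of their models.

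The classical theory of the logistic MLE fails when $k$ is proportional to $n$. For Gaussian covariates, Candès and Sur (2020), extending Cover (1965), showed that the MLE ceases to exist when $k/n$ crosses a constant $\kappa_*$. For $k/n\to\kappa<\kappa_*$, Sur et al. (2019), Sur and Candès (2019) and Zhao et al. (2022) showed that the MLE and the likelihood ratio statistic are inflated by constant factors. Bellec (2022) gave observable corrections in the proportional regime. Finite-sample results include the error bounds of Chardon et al. (2024) and Chen and Mazumdar (2026), and the likelihood ratio bounds of Chardon et al. (2026).

To our knowledge, these results do not determine the size of the MLE or of a Wald statistic when $k/n\to\kappa_*$. That case decides whether one threshold can serve in all dimensions, and we solve it. The results and their scope are as follows.

- **Result 1.** For $k=\kappa_*n+O(\sqrt n)$, a null Wald statistic has order $n^{1/4}(\log n)^{-3/4}(\log\log n)^{1/2}$, with an explicit non-normal limit.
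- **Result 2.** On the event that the MLE exists, the threshold $n^{1/4}$ is consistent in every dimension, provided the standardized non-zero slopes exceed $n^{-1/4+\varepsilon}$. Every smaller power of $n$ fails in some dimension.
- **Result 3.** If $k$ is of order $n$ and most slopes are zero, an observable rescaling restores the standard normal limit, even inside the critical window.
- **Restriction.** The covariates are Gaussian, and the intercept and signal strength are fixed.

Section 2 fixes notation, and Section 3 states the main theorems. Section 4 treats selection probabilities and the rescaled statistic. Section 5 gives the exact formula behind the proofs, and Section 6 concludes. All proofs are in the Appendix.

## 2. Notations and Preliminaries

Let $(y_i,\boldsymbol x_i)$, $i=1,\dots,n$, be independent observations from the full model

$$[M_F]\qquad y_i\mid\boldsymbol x_i\sim\mathrm{Bern}\{\ell'(\boldsymbol x_i'\boldsymbol\beta)\},\qquad \ell(x)=\log(1+e^x),$$

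where $\boldsymbol x_i=(1,\tilde{\boldsymbol x}_i')'$ and $\boldsymbol\beta=(\beta_1,\tilde{\boldsymbol\beta}')'$ have $k$ components. The intercept is always retained. The true model is $\boldsymbol j_*=\{j\ge2:\beta_j\ne0\}$, and the other indices $j\ge2$ are called null.

Let $\mathcal E$ be the event that the MLE $\hat{\boldsymbol\beta}$ exists. On $\mathcal E$, let $\hat\sigma_j^2$ be the $j$th diagonal entry of the inverse observed information. For a threshold $d_n$, put

$$T_j=\hat\beta_j/\hat\sigma_j,\qquad \hat{\boldsymbol j}=\{j\ge2:|T_j|>d_n\}.$$

Write $\Sigma=\mathrm{Var}(\tilde{\boldsymbol x}_i)$ and $\gamma^2=\tilde{\boldsymbol\beta}'\Sigma\tilde{\boldsymbol\beta}$. Let $\hat\gamma^2$ be the same quadratic form at the MLE. Let $\tau_j^2$ be the conditional variance of $x_{ij}$ given the other covariates.

To define the constants, let $\xi\sim N(0,1)$, $y\mid\xi\sim\mathrm{Bern}\{\ell'(\beta_1+\gamma\xi)\}$ and $A_0=(1-2y)(1,\xi)'$. Let $g_0\sim N(0,1)$ be independent of these. The Candès–Sur boundary is

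$$\kappa_*=\min_{a\in\mathbb R^2}\mathrm E(g_0+A_0'a)_+^2\in(0,1/2].$$

Let $a^*$ be the unique minimizer, put $r_0^*=g_0+A_0'a^*$, and set

$$\mu_*=\mathrm E(r_0^*)_+,\qquad \omega=\{1+(a_2^*)^2\}^{1/2},\qquad \sigma_*^2=\mathrm{Var}\{1(r_0^*>0)+(r_0^*)_+A_0'a^*\}.$$

The variable in the last expression has mean $\kappa_*$, by Gaussian integration by parts and $\mathrm E A_0(r_0^*)_+=0$. It vanishes with positive probability, so $\sigma_*>0$. Finally, put

$$L=\log n,\qquad b_n=(n/L)^{1/4}(\log L)^{1/2}.$$

## 3. Main Result

We use the following assumptions.

**A0 Design:** $\tilde{\boldsymbol x}_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $2\le k<n$.

**A1 Signal strength:** $\beta_1$ and $\gamma>0$ do not depend on $n$. Otherwise $k$, $\Sigma$ and $\boldsymbol\beta$ may vary freely with $n$.

**A2 Detectability:** $1\le d_n\le n^{2/5}$, and $\min_{j\in\boldsymbol j_*}\tau_j|\beta_j|\ge d_nn^{-1/2+\varepsilon}$ for some fixed $\varepsilon>0$.

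**Theorem 3.1.** *Assume A0 and A1.*

*(i) If $d_n/b_n\to\infty$, then $P(\mathcal E,\ \hat{\boldsymbol j}\not\subset\boldsymbol j_*)\to0$. If A2 also holds, then*

$$\lim_{n\to\infty}P(\mathcal E,\ \hat{\boldsymbol j}\ne\boldsymbol j_*)=0.$$

*(ii) Suppose that $d_n/b_n$ does not tend to infinity. Take $k=\lfloor\kappa_*n\rfloor$, $\Sigma=I$ and a single non-zero slope. Then $\limsup P(\mathcal E,\ \hat{\boldsymbol j}\not\subset\boldsymbol j_*)>0$.*

Since $n^{1/4}/b_n=L^{1/4}(\log L)^{-1/2}\to\infty$, part (i) covers the KOO-Wald threshold. Part (ii) excludes $d_n=n^a$ for every $a<1/4$. The scale $b_n$ comes from the next theorem.

**Theorem 3.2.** *Assume A0, A1 and $(\kappa_*n-k)/\sqrt n\to\Delta\in\mathbb R$. Let $Y\sim N(\Delta,\sigma_*^2)$, and let $Y^+$ have the law of $Y$ given $Y>0$. Then $P(\mathcal E)\to P(Y>0)$, and the following limits hold conditionally on $\mathcal E$.*

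*(i) The norm of the MLE satisfies*

$$\frac{L}{\sqrt n\,\log L}\,\hat\gamma\xrightarrow{d}\frac{\mu_*\omega}{Y^+}.$$

*(ii) For a null index $j$, with $Z_0\sim N(0,1)$ independent of $Y^+$,*

$$\frac{\sqrt L}{b_n}\,T_j\xrightarrow{d}\Big(\frac{\mu_*}{\omega Y^+}\Big)^{1/2}Z_0.$$

*(iii) If $\Sigma$ is diagonal and the number of null indices is of order $n$, then*

$$b_n^{-2}\max_{j\ \mathrm{null}}T_j^2\xrightarrow{d}\frac{2\mu_*}{\omega Y^+}.$$

The Gaussian profile of $P(\mathcal E)$ is of the kind established for random cones by Goldstein et al. (2017). Our contribution is (i)–(iii).

## 4. Selection Probabilities and a Rescaled Statistic

At the critical scale of the threshold, the probability of selecting the true model has a non-trivial limit.

**Corollary 4.1.** *In the setting of Theorem 3.2(iii), let $d_n=xb_n$ with $x>0$ fixed, and assume A2. Then*

$$P(\hat{\boldsymbol j}=\boldsymbol j_*\mid\mathcal E)\to\Phi\Big(\frac{\Delta-2\mu_*/(\omega x^2)}{\sigma_*}\Big)\Big/\Phi\Big(\frac{\Delta}{\sigma_*}\Big).$$

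The inflation of the Wald statistics remains random in the limit, but it can be estimated. Let $\hat\tau_j^2$ be the residual mean square in the linear regression of the $j$th covariate on the others. Put

$$\hat J=\sum_{i=1}^n\{y_i-\ell'(\boldsymbol x_i'\hat{\boldsymbol\beta})\}^2\cdot\operatorname*{median}_{j\ge2}(\hat\tau_j^2\hat\sigma_j^2).$$

This adjustment is in the spirit of Bellec (2022). The next theorem shows that it remains valid at the boundary.

**Theorem 4.2.** *Assume A0, A1, $\liminf k/n>0$ and $\liminf P(\mathcal E)>0$. Suppose that more than half of the slopes are zero. Then, conditionally on $\mathcal E$:*

*(i) $T_j/\hat J^{1/2}\xrightarrow{d}N(0,1)$ for every null $j$.*

*(ii) If $\min_{j\in\boldsymbol j_*}\tau_j|\beta_j|\ge n^{-1/2+\varepsilon}$ for some fixed $\varepsilon>0$, then $\{j\ge2:T_j^2>3\hat J\log n\}=\boldsymbol j_*$ with probability tending to one.*

## 5. An Exact Formula for the Law of the MLE

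Whiten and rotate the covariates so that the first one points along the signal, and multiply row $i$ by $1-2y_i$. The design becomes $[A,G]$. The rows $A_i$ of $A$ are independent copies of $A_0$, and $G$ is an independent $n\times p$ standard Gaussian matrix, with $p=k-2$. The negative log-likelihood is $\sum_i\ell(\eta_i)$, where $\eta$ is the linear predictor.

On $\mathcal E$, write the MLE as $(\alpha,Ru)$ with $\alpha\in\mathbb R^2$, $R>0$ and $\|u\|=1$. There are deterministic unit vectors $v_j\in\mathbb R^p$ such that

$$\tau_j\hat\beta_j=\rho_j\alpha_2+(1-\rho_j^2)^{1/2}R\,v_j'u,\qquad \rho_j=\tau_j\beta_j/\gamma. \tag{5.1}$$

Define

$$h=Gu,\quad \eta=A\alpha+Rh,\quad w=\ell'(\eta),\quad W=\mathrm{diag}\,\ell''(\eta),\quad \nu=w/\|w\|,$$

$$P_\nu=I-\nu\nu',\quad U=[A,\eta],\quad W_{/U}=W-WU(U'WU)^{-1}U'W,\quad \Lambda=P_\nu W_{/U}P_\nu.$$

The pair $(\alpha,R)$ is also the MLE for the design $[A,h]$. Given $A$, these quantities are therefore smooth functions of $h$ on the open set $\mathcal O$ where $[A,h]$ has full rank, its MLE exists, and $R>0$.

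Let $t\sim\chi^2_{k-1}$ be independent of the data, and put

$$g=h+\sqrt t\,\nu,\qquad \lambda=R\sqrt t/\|w\|,\qquad q=p-1.$$

Complete $u$ to an orthogonal matrix $[u,O]$ uniformly at random. Let $e_q(\Lambda)$ be the $q$th elementary symmetric polynomial of the eigenvalues $\Lambda_i$, and let $\phi_n$ be the $N(0,I_n)$ density.

**Theorem 5.1.** *Assume A0, $\gamma>0$ and $k\ge4$, and condition on $A$.*

*(i) The map $(h,t)\mapsto(g,t)$ is a diffeomorphism of $\mathcal O\times(0,\infty)$ onto an open set $\mathcal D$.*

*(ii) On $\mathcal E$, the pair $(g,t)$ has the sub-probability density $\phi_n(g)\,\Xi(g,t)$ on $\mathcal D$, where*

$$\Xi=\frac{\lambda^qe_q(\Lambda)}{\det(I+\lambda\Lambda)}=P(N=q).$$

*Here $N$ is a sum of independent Bernoulli variables with means $\lambda\Lambda_i/(1+\lambda\Lambda_i)$.*

*(iii) Given $(g,t)$, the matrix $GO$ is distributed as $P_\nu Z$, where $Z$ has the standard Gaussian law on $n\times q$ matrices reweighted by $\det(Z'\Lambda Z)$. The matrix $[u,O]$ is Haar distributed and independent of $(A,g,t,GO)$.*

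The inverse map is computed by the convex problem

$$\text{minimize }\sum_i\ell(\eta_i)\quad\text{over}\quad\{\eta=A\alpha+R(g-z):R\ge0,\ \|z\|^2\le t\}. \tag{5.2}$$

This is the auxiliary problem of Gordon (1988) and Thrampoulidis et al. (2015). Their comparison inequalities locate the boundary to within order $\sqrt n$, which is the whole width of the window. Theorem 5.1 replaces the comparison by an identity.

The identity is a local counterpart of the conic Steiner and Crofton formulas (McCoy and Tropp, 2014; Amelunxen et al., 2014). Its proof uses the Kac–Rice method, which Maillard et al. (2020) and Asgari et al. (2025) applied to empirical risks on the exponential scale.

## 6. Concluding Remarks

For Gaussian logistic regression with fixed signal strength, the KOO-Wald threshold needs no restriction on dimension beyond existence of the MLE. The exponent $1/4$ is the smallest with this property. The reason is that the effective distance to the boundary has random fluctuations of order $\sqrt n$. At distance $m$, a null $T_j^2$ is inflated by about $n/m$.

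The logarithmic margin in favour of $n^{1/4}$ grows very slowly. The limits should therefore not be read as accurate approximations at moderate $n$, and we report no numerical experiments. Non-Gaussian covariates, growing signal strength and the boundary of the Cox model are not covered.

## Appendix: Proofs

### A1 Proof of Theorem 5.1

We first differentiate $\nu(h)$. The likelihood equations for $[A,h]$ are $A'w=0$ and $h'w=0$. If $dh\perp w$, they give $U'dw=0$. Since $dw=W(A\,d\alpha+h\,dR+R\,dh)$, it follows that $dw=RW_{/U}dh$. Hence

$$d\nu=(R/\|w\|)\Lambda\,dh\qquad(dh\perp\nu).$$

Also $d\nu\perp\nu$ for every $dh$. So the Jacobian of $h\mapsto g$ is block triangular, with determinant $\det(I+\lambda\Lambda)>0$.

For injectivity, let $\mathrm{Ent}(v)$ be the sum of the binary entropies of the coordinates of $v$, so that $\nabla\mathrm{Ent}(w)=-\eta$. The set

$$\{v\in[0,1]^n:A'v=0,\ g'v\ge\sqrt t\|v\|\}$$

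contains $w$. Every $v$ in it satisfies $\eta'(v-w)=R(g'v-\sqrt t\,\nu'v)\ge0$. By strict concavity, $w$ is the unique maximizer of $\mathrm{Ent}$ on this set. Thus $(g,t)$ determines $w$, and hence $h$. This proves (i).

A unit vector $u$ is the direction of the MLE exactly when $Gu\in\mathcal O$ and the tangent vector field $u\mapsto G'\nu(Gu)$ vanishes. At such a zero, its derivative is $(R/\|w\|)(GO)'\Lambda(GO)$.

For fixed $u$, the variables $h=Gu$ and $GO$ are independent and standard Gaussian. Given $h$, the vector $(GO)'\nu$ is $N(0,I_q)$ and independent of $P_\nu GO$. Apply the co-area formula to the manifold of pairs $(u,G)$ at which the field vanishes. It gives the joint law of $(u,h,GO)$ on $\mathcal E$ as

$$du\;\phi_n(h)\,dh\;(2\pi)^{-q/2}(R/\|w\|)^q\det(Z'\Lambda Z)\,P_0(dZ),\qquad GO=P_\nu Z,$$

where $du$ is surface measure and $P_0$ is the standard Gaussian law. Together with the rotation invariance of $G$, this proves (iii).

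By the Cauchy–Binet formula, $\mathrm E_0\det(Z'\Lambda Z)=q!\,e_q(\Lambda)$. The duplication formula gives

$$|S^{p-1}|(2\pi)^{-q/2}q!=2^{(p+1)/2}\Gamma\{(p+1)/2\}.$$

The right side is the integral of $t^{q/2}e^{-t/2}$, so it normalizes the $\chi^2_{k-1}$ density. Hence $(h,t)$ has density $\phi_n(h)e^{-t/2}\lambda^qe_q(\Lambda)$. Since $h\perp\nu$, we have $\phi_n(h)e^{-t/2}=\phi_n(g)$. Dividing by the Jacobian proves (ii). ∎

### A2 The Auxiliary Problem

In this section $g\sim N(0,I_n)$ is independent of $A$. Fix $c_0\in(0,\kappa_*)$. Constants $c,C$ depend only on $(\beta_1,\gamma,c_0)$.

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le L^Cy$. We write $x\approx y$ if $x$ and $y$ are positive and $x\lesssim y\lesssim x$. The notation $x\sim y$ means that the ratio tends to one uniformly. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$.

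**Parametrization.** For $(g,t)\in\mathcal D$, put $a=\alpha/R$, $s=\lambda/R$, $r=g+Aa$ and $z=sw=\sqrt t\,\nu$. Then

$$\eta=R(r-z),\qquad A'z=0,\qquad z'\eta=0,\qquad \|z\|^2=g'z=t. \tag{A.1}$$

Now let $\theta=(a,R,s)$ be any point of

$$\Theta=\{|a|\le C,\ c\le R\le n^3,\ c\le s\le CL\}.$$

The equation $z_i=s\ell'\{R(r_i-z_i)\}$ defines an increasing function $z_i=\zeta(r_i)$, and with it $\eta_i$ and $w_i$. With $\lambda=Rs$, put

$$\pi_i=\zeta'(r_i)=\frac{\lambda W_{ii}}{1+\lambda W_{ii}},\quad \Pi=\mathrm{diag}(\pi_i),\quad V=\sum_i\pi_i(1-\pi_i),\quad D=\sum_i(\pi_i-g_iz_i).$$

Note that $\pi_i(1+\eta_i^2)\lesssim1$. Treating $|\eta|\le\log(e+\lambda)$ and its complement separately gives

$$|\zeta(r)-\min(r_+,s)|\lesssim R^{-1},\qquad\text{hence}\qquad\int|\zeta'-1_{(0,s)}|\,dr\lesssim R^{-1}. \tag{A.2}$$

Put $\chi_i=(1-\pi_i)\lambda w_i$, so that $\chi_i\le\min(\lambda,1+e^{\eta_i})$. If $s\ge1$ and $e^{\eta_i}>s^2$, then $r_i\ge z_i\ge s-1/s$. Therefore

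$$\chi_i\le1+s^2+\lambda\,1(r_i\ge s-1/s)\qquad(s\ge1). \tag{A.3}$$

**Concentration.** W.o.p., $|g_i|,|A_i|\le L$ for all $i$, and $\|g\|,\|A\|\le C\sqrt n$. On that range, the summands $F_i(\theta)$ used below are $\tilde O(1)$ and $n^C$-Lipschitz in $\theta$. Bernstein's inequality on a polynomially fine net gives, w.o.p. and uniformly on $\Theta$,

$$\sum_i\{F_i(\theta)-\mathrm EF_i(\theta)\}\lesssim\{n\mathrm EF_1(\theta)^2\}^{1/2}+1. \tag{A.4}$$

The same holds for differences $F_i(\theta)-F_i(\theta')$. Expectations are always taken at a fixed value of $\theta$.

**The critical value of $t$.** W.o.p., $\sum_i(A_i'\alpha)_+\ge cn|\alpha|$ for all $\alpha$. Also $a\mapsto\|(g+Aa)_+\|^2$ is $cn$-strongly convex on any fixed ball, as one sees from the indices with $|A_i|\le2$ and $g_i$ above a large constant.

Let $\hat a$ be its minimizer and $t^*$ its minimum. Put $\hat r=g+A\hat a$ and $r^*=g+Aa^*$. The gradient at $a^*$ is $\tilde O(\sqrt n)$, so

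$$|\hat a-a^*|\lesssim n^{-1/2},\qquad t^*=\|r_+^*\|^2+\tilde O(1). \tag{A.5}$$

Our measure of distance to the boundary is $m=t^*-t$. By (A.1), on $\mathcal D$,

$$m=\|z-\hat r_+\|^2+2z'\hat r_-. \tag{A.6}$$

Thus $t\le t^*$ on $\mathcal D$. W.o.p. some $\hat r_i$ is negative, and then $t<t^*$.

**Tails.** Let $f_a$ be the density of $g_0+A_0'a$. Splitting by the value of $y$ writes $f_a$ as a sum of two terms. Each is a normal density of variance $1+a_2^2$, multiplied by a conditional mean of a logistic function whose logarithmic derivative is bounded. Hence

$$f_a'(x)/f_a(x)=-x/(1+a_2^2)+O(1). \tag{A.7}$$

Put $\Psi_j(s)=\sum_i(\hat r_i-s)^j1(\hat r_i>s)$ for $j=0,1,2$. By (A.5), (A.7) and Bernstein's inequality, w.o.p., for $s\to\infty$ with $s\le CL$,

$$\Psi_j(s)=\{1+o(1)\}\,n\,j!\,(\omega^2/s)^{j+1}f_{a^*}(s)+\tilde O(1),\qquad \log f_{a^*}(s)\sim-\frac{s^2}{2\omega^2}. \tag{A.8}$$

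**Lemma A.1.** *W.o.p., every $t\in[c_0n/2,t^*)$ satisfies $(g,t)\in\mathcal D$ and the following.*

*(a) $|a|\le C$, $c\le s\le CL$ and $c\le R\lesssim n/m$. If $m\ge1/n$, then also $a_2\ge c$, $\lambda_{\min}(U'\Pi U)\gtrsim n$ and $n/R\lesssim V\lesssim n/R+1$.*

*(b) If $1/n\le m\le n^{0.9}$, then $|a-a^*|\lesssim R^{-1}+n^{-1/2}$ and $\int_s^\infty f_a\lesssim R^{-1}+n^{-1}$. If $m\le n^{0.1}$, then $R\ge n^{0.85}$.*

*(c) If $n^{0.1}\le m\le n^{0.9}$, then $nf_{a^*}(s)\approx m$ and*

$$s^2\sim2\omega^2\log(n/m),\qquad R\sim\frac{\mu_*\,n\log L}{2m\log(n/m)}.$$

*Proof.* **Step 1: existence and first bounds.** On the cone in (5.2), $\|\eta_+\|\ge R(\sqrt{t^*}-\sqrt t)$. So $R$, and then $\alpha$, is bounded on sublevel sets, and a minimizer exists. Its loss is at most $n\log2$, which gives $|\alpha|\le C(1+R)$.

Optimality in the direction $g-\sqrt t\,\nu$ gives $g'w\ge\sqrt t\|w\|$. If $R\le1$, then $\|\eta\|\le C\sqrt n$, so $\|w\|\ge c\sqrt n$, and

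$$cn\le g'w\le\sup_{|\alpha|\le C}g'\ell'(A\alpha)+CRn=o(n)+CRn.$$

Thus $R\ge c$ in every representation of the minimizer. In particular $\eta\notin\mathrm{span}(A)$ and $|a|\le C$. Optimality in $z$, $\alpha$ and $R$ now gives $z=\sqrt t\,\nu$, $A'w=0$ and $(g-z)'w=0$. Hence $(g,t)\in\mathcal D$.

We have $s=\sqrt t/\|w\|\ge c$. Since $z'\eta=0$, some $\eta_i\ge0$, and for that index $s/2\le z_i\le r_i\le CL$. Since $A'\hat r_+=0$,

$$CLn\ge\eta'\hat r_+\ge R(t^*-\sqrt{tt^*})\ge Rm/2.$$

So $R\lesssim n/m$, and $\theta\in\Theta$ when $m\ge1/n$.

**Step 2: the rest of (a).** The function $\bar\zeta(x)=\mathrm E\zeta(g_0+x)$ is positive, with derivative in $[0,1]$. Since $\zeta(r)\ge\min(r,s/2)$, we have $\bar\zeta(0)\ge c$. With $l=a_1+a_2\xi$ and $\mathsf p=\ell'(\beta_1+\gamma\xi)$, integration by parts gives

$$\mathrm E(A_{i2}z_i)=\mathrm E\,\xi\{(1-\mathsf p)\bar\zeta(l)-\mathsf p\bar\zeta(-l)\}\le-c+(a_2)_+.$$

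As $A'z=0$, (A.4) yields $a_2\ge c$.

Fix a constant $c'>0$ with $4c'\le s$. For $r\in[c',2c']$ we have $\eta\le0$ and $z\ge c'$. So on this interval $\pi\ge c$, $|\eta|\le\log(s/c')$ and $d\eta/dr\ge c/s$. Given $|A_i|\le2$, the density of $r_i$ is bounded below there. Hence, for a unit vector $(x,x_3)\in\mathbb R^2\times\mathbb R$,

$$\mathrm E\,\pi_i(x'A_i+x_3\eta_i)^2\ge c\max\{x_3^2/s^2,\ |x|^2-Cx_3^2\log^2(s/c')\}\gtrsim1.$$

By (A.4), $\lambda_{\min}(U'\Pi U)\gtrsim n$. In particular $\sum\pi_i\gtrsim n$, so $V\ge\sum\pi_i/(1+\lambda)\gtrsim n/R$. The upper bound on $V$ follows from (A.2) and (A.4).

**Step 3: large $R$.** Suppose that $n^{0.01}\le R\le n^3$. Since $\eta_i=\log w_i+\ell(\eta_i)$, the equation $z'\eta=0$ reads

$$\sum_iz_i\log(s/z_i)=\sum_iz_i\ell(\eta_i). \tag{A.9}$$

The left side is at most $ns/e$. The right side is at least $(Rs/2)\sum(r_i-s)_+$. So $\sum(r_i-s)_+\le n/R$, and (A.2) gives $\|z-r_+\|_1\lesssim n/R$. Thus $|A'r_+|\lesssim n/R$, and strong convexity gives

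$$|a-\hat a|\lesssim R^{-1},\qquad z_i=\min\{(\hat r_i)_+,s\}+\tilde O(R^{-1}),\qquad \Psi_1(s)\lesssim n/R. \tag{A.10}$$

By (A.8), $s\ge c\sqrt L$. The first two bounds in (b) follow for these $R$.

The left side of (A.9) is now $\{\mu_*+o(1)\}n\log s$. On the right, the indices with $\eta_i\le0$ contribute at most $2t/s$, because $\ell(\eta_i)\le2w_i$ for them. The other indices have $r_i>s/2$, so there are at most $n^{1-c}$ of them. For each, (A.10) and $(s-z_i)\eta_i\le s$ give $z_i\ell(\eta_i)=Rs(\hat r_i-s)_++\tilde O(1)$. Therefore

$$Rs\,\Psi_1(s)\sim\mu_*n\log s. \tag{A.11}$$

If $r_i<0$, then $|r_i|\le|\eta_i|/R$, $z_i\lesssim R^{-1}$ and $z_i\le se^{-|\eta_i|}$. So $z_i|r_i|\lesssim R^{-2}$. With (A.6) and (A.10), this gives

$$m=\Psi_2(s)+\tilde O(n/R^2). \tag{A.12}$$

If also $R\le n^{0.95}$, then (A.11) shows that the error $\tilde O(1)$ in (A.8) is negligible. We obtain

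$$m\sim\Psi_2(s)\sim2\omega^2\Psi_1(s)/s\approx n/R,\qquad s^2\sim2\omega^2\log(n/m).$$

Substituting in (A.11) gives the formula for $R$ in (c).

**Step 4: from $R$ to $m$.** The function $t\mapsto R$ is continuous. As $m\to0$, (A.6) forces some $z_i\to0$, so $R\to\infty$. By Step 3, $R=n^{0.01}$ implies $m\approx n^{0.99}$, and $R=n^{0.85}$ implies $m\approx n^{0.15}$. Hence $R>n^{0.01}$ whenever $m\le n^{0.9}$, and $R>n^{0.85}$ whenever $m\le n^{0.1}$. Finally, $m\ge n^{0.1}$ implies $R\le n^{0.95}$ by (a). This proves (b) and (c). ∎

Put $\Omega=(W^{-1}+\lambda P_\nu)^{-1}$ and $Q=U'\Omega U$. A dot denotes $d/dt$ with $g$ fixed.

**Lemma A.2.** *On the event of Lemma A.1, if $t\ge c_0n/2$ and $m\ge n^{0.1}$, then $\|Q^{-1}\|\lesssim R/n$ and $(Q^{-1})_{33}\lesssim n^{-0.9}$. If also $m\le n^{0.9}$, then*

$$R|\dot a|+|\dot R|/R+|\dot s|/s\lesssim1/m.$$

*Proof.* Let $\delta=w'(I-\Pi)w$ and $B=U'(I-\Pi)w=-U'\Pi w$. The Sherman–Morrison formula gives

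$$\Omega=\lambda^{-1}(\Pi+\Pi ww'\Pi/\delta),\qquad Q=\lambda^{-1}(U'\Pi U+BB'/\delta).$$

So $\|Q^{-1}\|\lesssim R/n$, which settles the case $m\ge n^{0.9}$.

Let $m\le n^{0.9}$, so that $R\approx n/m$. By (A.3) and (A.8), $\sum w_i(1-\pi_i)\lesssim m$. There are $\gtrsim m$ indices with $\hat r_i>s+1/s$. For them $\eta_i\ge R/(2s)$, $w_i\sim1$ and $\pi_i=o(1)$. The negative terms of $B_3=\sum\eta_iw_i(1-\pi_i)$ total $\tilde O(n/R)$, and $|B_3|=|\sum\eta_iw_i\pi_i|\lesssim n$. Hence

$$\delta\approx m,\qquad B_1,B_2\lesssim m,\qquad B_3\approx n.$$

Thus the leading $2\times2$ block of $Q$ has eigenvalues $\approx m$, while $Q_{13},Q_{23}\lesssim m$ and $Q_{33}\approx n$. By block inversion, the leading block of $Q^{-1}$ is $\tilde O(1/m)$ and its other entries are $\tilde O(1/n)$.

Put $\psi=(R\dot a',\dot R/R)'$. Differentiating $\eta=R(g+Aa-\sqrt t\,\nu)$, $A'w=0$ and $g'\nu=\sqrt t$ gives

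$$\dot w=\Omega\Big(U\psi-\frac{R}{2\sqrt t}\nu\Big),\qquad U'\dot w=\Big(0,0,\frac R{2s}\Big)'.$$

Since $\Omega w=\Pi w\|w\|^2/(\lambda\delta)$, we get

$$Q\psi=\Big(0,0,\frac R{2s}\Big)'-\frac{B}{2s^2\delta}.$$

The entries on the right are $\tilde O(1)$, $\tilde O(1)$ and $\tilde O(R)$. So $|\psi|\lesssim1/m$. Finally,

$$\frac{|w'\dot w|}{\|w\|^2}\le\frac{|B'\psi|+R/(2s)}{\lambda\delta}\lesssim\frac1m,$$

and $s=\sqrt t/\|w\|$ gives the bound on $\dot s$. ∎

### A3 The Distance to the Boundary

We return to the original model, where $g$, $t$ and $m$ are random variables on $\mathcal E$. Since $\int\Xi\,dt\le t^*\le\|g\|^2$, Theorem 5.1 shows that the exceptional events of Section A2 remain negligible.

**Lemma A.3.** *Let $k\ge c_0n$ and $Y_n\sim N\{(\kappa_*n-k)/\sqrt n,\sigma_*^2\}$. On $\mathcal E$, outside an event of probability $o(1)$, we have $t\ge c_0n/2$, $m\ge n^{0.4}$ and $m=\kappa_*n-k+\tilde O(\sqrt n)$. Moreover, uniformly in $0\le x\le n^{0.1}$,*

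$$P(\mathcal E,\ m\le x\sqrt n)=P(0<Y_n\le x)+o(1).$$

*Proof.* The first and third assertions follow from $t\sim\chi^2_{k-1}$ and (A.5). For the others, we integrate $\Xi$ over $t$, with $g\sim N(0,I_n)$ fixed in the good event.

**Step 1: localization.** The matrix $\Lambda-W$ has rank at most 5. By interlacing and (A.1), the variable $N$ of Theorem 5.1 satisfies

$$\mathrm EN=t+D+O(1),\qquad \mathrm{Var}\,N=V+O(1). \tag{A.13}$$

Let $D^*=\sum_i\{1(r_i^*>0)-g_i(r_i^*)_+\}$. For fixed $\theta$, the summands of $D-D^*$ have mean zero by Gaussian integration by parts. By (A.2) and (A.7), their second moment is $\lesssim R^{-1}+\int_s^\infty f_a+|a-a^*|$. So (A.4) and Lemma A.1 give

$$|D-D^*|+\sqrt V\lesssim\sqrt m+n^{1/4}\qquad(1/n\le m\le n^{0.9}).$$

Define

$$m^*=\sum_i\{1(r_i^*>0)+(r_i^*)_+A_i'a^*\}-k.$$

By (A.5), $m^*=t^*+D^*-q+\tilde O(1)$. Bernstein's inequality for $N$ shows that, in this range of $m$, $\Xi$ is smaller than every power of $1/n$ unless

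$$|m-m^*|\lesssim\sqrt m+n^{1/4}. \tag{A.14}$$

By the Berry–Esseen theorem, $m^*/\sqrt n$ is within $O(n^{-1/2})$ of $Y_n$ in Kolmogorov distance.

**Step 2: small $m$.** We use the local limit bound for sums of independent Bernoulli variables (see Pitman, 1997). With $\varsigma^2=\mathrm{Var}\,N$ and an absolute constant $C$, it states that

$$\big|P(N=q)-\varsigma^{-1}\phi_1\{(q-\mathrm EN)/\varsigma\}\big|\le C/\varsigma^2. \tag{A.15}$$

Hence $\Xi\lesssim m^{-1/2}$ for $n^{0.1}\le m\le n^{0.9}$. For each $m\le n^{0.4}$, the event (A.14) has probability $\tilde O(n^{-1/4})$. Therefore

$$P(\mathcal E,\ m\le n^{0.4})\lesssim n^{-1}+n^{-1/4}\Big(n^{0.1}+\int_0^{n^{0.4}}m^{-1/2}dm\Big)\lesssim n^{-0.05}.$$

**Step 3: the mass near $m^*$.** By (A.14), the range $n^{0.4}\le m\le n^{0.6}$ contributes only if $n^{0.39}\le m^*\le n^{0.61}$, and then only through the interval $|m-m^*|\le n^{0.32}$. We claim that in this case

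$$\int_{|m-m^*|\le n^{0.32}}\Xi\,dt=1+o(1). \tag{A.16}$$

By Lemma A.2, any two parameter values on this interval satisfy

$$R|a-a'|+|\log(R/R')|+|\log(s/s')|\le n^{-0.06}.$$

For one observation, differentiation in $\theta$ gives

$$d\eta=(1-\pi)(R\,dr+\eta\,d\log R)-\chi\,d\log s,$$

$$R\,dz=\pi R\,dr+\pi\eta\,d\log R+\chi\,d\log s,$$

$$|d\pi|\le\pi(1-\pi)(|d\log\lambda|+|d\eta|),$$

where $dr=A_i'da$. Along the segment between the two parameter values, (A.3), (A.7) and Lemma A.1(b) give $\mathrm E\chi\lesssim1$ and $\sup_r\chi f_a\lesssim1$. The conditional density of $r_i$ given $A_i$ is bounded, and

$$\int\pi(1-\pi)(1+|\eta|)\,dr=R^{-1}\int\pi(1+|\eta|)\,d\eta\lesssim R^{-1}.$$

It follows that

$$\mathrm E|\pi_i(\theta)-\pi_i(\theta')|+\mathrm E|z_i(\theta)-z_i(\theta')|\lesssim n^{-0.06}/R.$$

Let $V_0\approx m^*$ be the value of $V$ at $m=m^*$. By (A.4), on the interval, $V\sim V_0$ and $D$ varies by $\tilde O(n^{-0.03}\sqrt{m^*})=o(\sqrt{V_0})$. So (A.13) gives

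$$\mathrm EN-q=t-t_c+o(\sqrt{V_0}),$$

where $t_c$ lies within $n^{0.31}$ of the centre of the interval. Now integrate (A.15). The Gaussian term contributes $1+o(1)$, and the error is $O(n^{0.32}/V_0)=o(1)$. This proves (A.16).

By (A.14) and (A.16), $P(\mathcal E,\ m\le x\sqrt n)=P(0<m^*\le x\sqrt n)+o(1)$. The Berry–Esseen bound completes the proof. ∎

### A4 The Wald Statistics

Put $J=R/s=R^2/\lambda$.

**Lemma A.4.** *Let $k\ge c_0n$ and fix $\varepsilon>0$. On $\mathcal E$, outside an event of probability $o(1)$, the following hold uniformly in $j$.*

*(a) If $j$ is null, then $\tau_j^2\hat\sigma_j^2\sim\lambda/p$ and $T_j=\{1+o(1)\}\sqrt{Jp}\;v_j'u$.*

*(b) If $|\rho_j|\ge n^{-1/2+\varepsilon}$, then $|T_j|\gtrsim\min(\sqrt{Rn}\,|\rho_j|,\ n^{0.45})$.*

*Proof.* Condition on $(A,g,t)$. By Lemmas A.1 and A.3, we may assume $R\lesssim n^{0.6}$ and $\varsigma^2=\mathrm{Var}\,N\ge n^{0.3}$. We may also assume $|\mathrm EN-q|\le L\varsigma$, since otherwise $\Xi\le2e^{-cL^2}$.

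Let $M(x)=\sum x\Lambda_i/(1+x\Lambda_i)$ and $\epsilon=n^{-0.1}$. Then $M(\lambda)=\mathrm EN$ and $|M(\lambda\pm\epsilon\lambda)-M(\lambda)|\ge\epsilon\varsigma^2/2$. Hence

$$M(\lambda-\epsilon\lambda)\le q-n^{0.2}/4,\qquad M(\lambda+\epsilon\lambda)\ge q+n^{0.2}/4. \tag{A.17}$$

A sum of independent Bernoulli variables is unimodal, with mode within one of its mean (Darroch, 1964). So (A.17) implies

$$e_{q-1}(\Lambda)/e_q(\Lambda)\le(1+\epsilon)\lambda, \tag{A.18}$$

and the same bound holds after any one eigenvalue is deleted.

Let $H=[U,GO]'W[U,GO]$ be the information matrix in the basis $[U,GO]$. The last $q\times q$ block of $H^{-1}$ is $S^{-1}$, where $S=Z'\Lambda Z$. Below, $\mathrm E$ refers to the reweighted law in Theorem 5.1(iii).

**Step 1: the last block.** We may take $\Lambda$ diagonal in this step. By Cauchy–Binet and Minkowski's inequality,

$$\mathrm E_0(\det S)^2\le(q+2)^2(\mathrm E_0\det S)^2.$$

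So events that hold w.o.p. under $P_0$ also do so after reweighting.

Let $K=\{S+(\epsilon\lambda)^{-1}I\}^{-1}$. Let $K_i$ be the same matrix with the row $Z_i$ omitted, and put $k_i=Z_i'K_iZ_i$. Then

$$q-\frac{\operatorname{tr}K}{\epsilon\lambda}=\sum_i\frac{\Lambda_ik_i}{1+\Lambda_ik_i}.$$

Both $\|K_i\|$ and $|\operatorname{tr}K_i-\operatorname{tr}K|$ are at most $\epsilon\lambda$. Concentration of Gaussian quadratic forms gives $|k_i-\operatorname{tr}K|\lesssim\sqrt\epsilon\,(\operatorname{tr}K+\lambda)$ w.o.p.

If $\operatorname{tr}K\le\lambda(1-n^{-0.04})$, then every $k_i\le\lambda-\epsilon\lambda$. The identity would give $q-n^{0.1}\le M(\lambda-\epsilon\lambda)$, contrary to (A.17). Hence, w.o.p.,

$$\operatorname{tr}S^{-1}\ge\operatorname{tr}K\ge\lambda(1-n^{-0.04}).$$

On the other hand, Cramer's rule and (A.18) give $\mathrm E\operatorname{tr}S^{-1}=e_{q-1}/e_q\le(1+\epsilon)\lambda$. By Markov's inequality, with probability $1-o(1)$,

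$$\operatorname{tr}K\sim\lambda,\qquad \operatorname{tr}(S^{-1}-K)\le\lambda n^{-0.02}.$$

Each $[u,O]'v_j$ is uniform on the sphere and independent of $S$. Apply concentration of quadratic forms to the nonnegative matrices $K$ and $S^{-1}-K$. Simultaneously for all $j$, we obtain

$$v_j'OS^{-1}O'v_j\sim\lambda/p,\qquad v_j'u\lesssim n^{-1/2}. \tag{A.19}$$

**Step 2: the first block.** Two block expansions of one determinant, with Woodbury's formula, give

$$\det(U'WU)\det(I+\lambda\Lambda)=\det(I+\lambda P_\nu WP_\nu)\det Q.$$

Deleting column $l$ of $U$ replaces $\Lambda$ by $\Lambda+xx'$ for some vector $x$. Apply the identity with and without that column. Cramer's rule then gives

$$\mathrm E(H^{-1})_{ll}=(Q^{-1})_{ll}\,\frac{e_q(\Lambda+xx')/e_q(\Lambda)}{1+\lambda x'(I+\lambda\Lambda)^{-1}x}.$$

In an eigenbasis of $\Lambda$, the numerator equals $1+\sum_ix_i^2\varrho_i/(1+\varrho_i\Lambda_i)$. Here $\varrho_i$ is the ratio in (A.18) with $\Lambda_i$ deleted, so $\varrho_i\le2\lambda$. The fraction is therefore at most 2. By Lemma A.2 and Markov's inequality, with probability $1-o(1)$,

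$$(H^{-1})_{22}\lesssim R/n,\qquad (H^{-1})_{33}\lesssim n^{-0.9}. \tag{A.20}$$

**Step 3: conclusion.** In the basis $[U,GO]$, the contrast $\tau_j\beta_j$ has coefficient vector

$$\big(0,\ \rho_j,\ \tau_j\hat\beta_j,\ (1-\rho_j^2)^{1/2}v_j'O\big)'.$$

Its $H^{-1}$-norm is $\tau_j\hat\sigma_j$.

For null $j$, the last block has norm $\sim\sqrt{\lambda/p}$ by (A.19). The third coordinate has norm $\tilde O(Rn^{-0.95})$ by (5.1) and (A.20). Their ratio is $\tilde O(\sqrt R\,n^{-0.45})=o(1)$, so the triangle inequality proves (a).

For general $j$, the same bounds give $\tau_j\hat\sigma_j\lesssim\sqrt{R/n}+\tau_j|\hat\beta_j|n^{-0.45}$. In case (b), (5.1) and $a_2\ge c$ give $\tau_j|\hat\beta_j|\ge cR|\rho_j|$. This proves (b). ∎

### A5 Proofs of the Results in Sections 3 and 4

Since $u$ is uniform on the sphere, a union bound gives, for $k\ge c_0n$ and with probability tending to one,

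$$\max_jp(v_j'u)^2\le\{2+o(1)\}L. \tag{A.21}$$

**Proof of Theorem 3.2.** Lemma A.3 gives $P(\mathcal E)\to P(Y>0)$ and, conditionally on $\mathcal E$, $m/\sqrt n\xrightarrow{d}Y^+$. So $\log(n/m)\sim L/2$ in probability. Lemma A.1 then gives $a\to a^*$ and

$$R\sim\frac{\mu_*n\log L}{mL},\qquad s\sim\omega\sqrt L,\qquad J\sim\frac{\mu_*}{\omega}\cdot\frac{\sqrt n}{m}\cdot\frac{b_n^2}{L}.$$

Part (i) follows from $\hat\gamma^2=R^2(1+a_2^2)$. Part (ii) follows from Lemma A.4(a), because $u$ is independent of $m$.

If $\Sigma$ is diagonal, the vectors $v_j$ of the null indices are orthonormal. When their number is of order $n$, the maximum of $p(v_j'u)^2$ over them is $\{2+o_P(1)\}L$. This proves (iii). ∎

**Proof of Theorem 3.1.** By passing to subsequences, we may treat $k\le c_0n$ and $k\ge c_0n$ separately.

Let $k\le c_0n$, with $c_0$ small. The rows of $[A,G]$ are isotropic and sub-Gaussian. The usual net argument shows that, for a small fixed $c'$ and with probability tending to one, every submatrix obtained by deleting $c'n$ rows has squared singular values between $n/4$ and $2n$.

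In the unit ball around the true parameter, all but $c'n$ linear predictors are bounded by a constant. So the Hessian lies between $cnI$ and $CnI$ there, with constants independent of $c_0$. The score at the true parameter has norm at most $C\sqrt{n(k+L)}$ with probability tending to one. Hence the MLE lies within $C\sqrt{(k+L)/n}$ of the true parameter, and $\alpha_2\ge\gamma/2$ if $c_0$ is small enough.

Uniformity of $u$ now gives $R\max_j|v_j'u|\le C\sqrt{L/n}$. By (5.1), null statistics are $O(\sqrt L)$, and the others satisfy $|T_j|\ge c\sqrt n|\rho_j|-C\sqrt L$. This proves (i) in this range.

Let $k\ge c_0n$, and fix $x>0$. By Lemma A.3,

$$P(\mathcal E,\ m\le x\sqrt n)\le Cx+o(1).$$

If $x\sqrt n\le m\le n^{0.9}$, Lemma A.1(c) gives $J\le Cb_n^2/(xL)$. If $m\ge n^{0.9}$, then $J\lesssim n^{0.1}$. By Lemma A.4(a) and (A.21),

$$P\Big(\mathcal E,\ \max_{j\ \mathrm{null}}T_j^2>Cb_n^2/x\Big)\le Cx+o(1).$$

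As $x$ is arbitrary, the probability of selecting a null variable tends to zero when $d_n/b_n\to\infty$. Under A2, Lemma A.4(b) shows that every true variable is selected. This proves (i).

For (ii), choose a subsequence with $d_n\le Mb_n$ for a constant $M$. By Theorem 3.2(iii), along it the probability in question has lower limit at least $P\{0<Y<2\mu_*/(\omega M^2)\}>0$. ∎

**Proof of Corollary 4.1.** By Lemma A.4(b), all true variables are selected with conditional probability tending to one. Theorem 3.2(iii) gives the limiting probability that no null variable is selected. ∎

**Proof of Theorem 4.2.** Take $c_0<\min(\kappa_*,\liminf k/n)$. Lemma A.3 and $\liminf P(\mathcal E)>0$ imply $\limsup k/n\le\kappa_*\le1/2$. The ratios $\hat\tau_j^2/\tau_j^2$ have law $\chi^2_{n-k+1}/(n-k+1)$, so they tend to one uniformly in probability.

More than half of the indices are null, so Lemma A.4(a) shows that the median in $\hat J$ is $\sim\lambda/p$. The residual sum of squares equals $\|w\|^2=t/s^2\sim p/s^2$. Hence $\hat J\sim\lambda/s^2=J$, and (i) follows from Lemma A.4(a).

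By (A.21), the rule in (ii) excludes all null variables. For the true variables, Lemma A.4(b) and $R\lesssim n^{0.6}$ give $|T_j|/\hat J^{1/2}\gtrsim\min(n^\varepsilon,n^{0.15})$. This exceeds $\sqrt{3L}$ for large $n$. ∎
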